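\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\re}{Re}
\allowdisplaybreaks

\begin{document}

\title{Moment Matching Nearly Attains the Kolmogorov Width\\
of Dissipative LTI Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare one-sided moment matching with the best possible subspace for a
dissipative single-input linear time-invariant system on a finite time interval.
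Let $d_r$ be the Kolmogorov $r$-width of the impulse response of the state in the
energy norm. We show that there are $r$ expansion points for which the error of
the Galerkin reduced model is at most $72\,r^{3/2}d_r$ on the whole interval,
whatever the order, the stiffness and the time horizon. The step response needs
one more point. A factor of order $\sqrt r$ cannot be avoided by any linear
time-invariant model of order $r$. Under a H\"older condition at the initial
time, which step responses satisfy, algebraic decay rates of $d_r$ are retained
up to a factor $(\log r)^{3/2}$. The main estimate follows from a stronger one:
every basis of continuous functions of time determines expansion points which,
for all dissipative systems at once, nearly reach the accuracy of the best
expansion of the state in that basis. The points are obtained by a topological
existence argument.
\end{abstract}

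\section{Introduction}\label{sec:intro}

Consider the linear time-invariant (LTI) system
\begin{equation}\label{eq:LTI}
  E\dot x(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t),\qquad t\in[0,T],
\end{equation}
with $E,A\in\R^{n\times n}$ and a single input, $B\in\R^n$. Throughout, the system
is \emph{dissipative}, i.e.
\[
  E=E^T>0,\qquad A+A^T\le 0,
\]
and states are measured in the energy norm $\|x\|=(x^TEx)^{1/2}$. Mechanical
systems with or without damping and energy stable discretizations of diffusion,
transport and wave equations can be written in this form.

One-sided model order reduction (MOR) chooses a real matrix $V$ with few,
linearly independent columns and approximates $x$ by $Vx_r$, where
\begin{equation}\label{eq:ROM}
  V^TEV\,\dot x_r(t)=V^TAV\,x_r(t)+V^TB\,u(t).
\end{equation}
This reduced order model (ROM) is again dissipative. Let $x$ and $x_r$ be the
responses to an impulse (case $\ell=0$) or to the unit step (case $\ell=1$),
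starting at rest. Responses to other inputs are superpositions of these. We study
the error
\[
  \varepsilon(V)=\max_{0\le t\le T}\|x(t)-Vx_r(t)\| .
\]
If $V$ has $r$ columns, then $\varepsilon(V)$ is at least the Kolmogorov width
\[
  d_r=\min_{\dim\X\le r}\ \max_{0\le t\le T}\dist(x(t),\X).
\]
The same lower bound applies to every method that approximates the state in a
fixed subspace, such as proper orthogonal decomposition (POD) or balanced
truncation. It is the usual benchmark for linear MOR (see, e.g.~\cite{HPU26}).

Time domain MOR~\cite{JC12} builds $V$ from the coefficients of an expansion
\begin{equation}\label{eq:expansion}
  x(t)\approx\sum_{i=1}^r v_if_i(t)
\end{equation}
in orthogonal polynomials $f_i$. Moment matching takes a rational Krylov
subspace instead. Hund and Saak~\cite{HS18} showed, by means of a Sylvester
equation, that a variant of the former is an instance of the latter for the
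classical polynomial families; the Laguerre case is due to Eid~\cite{Eid09}. They
concluded that moment matching with adapted expansion points is at least as
accurate as these time domain methods, and they pointed out the lack of error
estimates. Similar identifications are known for balanced POD with particular
time stepping schemes~\cite{Opm12,BF20}. All of these results recognize a given
method as moment matching. They leave open whether some other functions $f_i$,
for instance splines or the temporal POD modes, can be far better than every
choice of expansion points.

The available error theory does not settle this. Bounds for rational Krylov
methods use scalar rational approximation on a set containing the numerical
range~\cite{BR09,Gut13}; see~\cite{XZ26} for recent results on sectors. They
describe the worst system with that numerical range and can be arbitrarily larger
than the width of the system at hand. Hankel norm
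approximation~\cite{AAK71,Glo84} attains a Hankel singular value, which is a
Kolmogorov width~\cite{UG19}, but it concerns the infinite horizon and is not a
projection of the form~\eqref{eq:ROM}. Greedy methods yield subspaces whose
\emph{projection} errors follow the decay of the widths~\cite{BCDDPW11,Haa13}.
Passing to the error of the ROM then costs a problem dependent constant. Indeed,
even on the subspace that attains $d_r$, the ratio $\varepsilon(V)/d_r$ can be
arbitrarily large (Section~\ref{subsec:ex1}).

We prove that for every $r\ge1$ there are $r+\ell$ expansion points whose rational
Krylov subspace satisfies
\begin{equation}\label{eq:main}
  \varepsilon(V)\le 72\,(r+\ell)^{3/2}\,d_r .
\end{equation}
Thus the conclusion of~\cite{HS18} holds, up to this factor, against all subspace
methods. To our knowledge, no bound for moment matching in terms of the width,
with a factor depending on $r$ alone, was known for general dissipative systems.
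We also show that the exponent $3/2$ cannot be lowered below $1/2$ for $\ell=0$,
and that, under a H\"older condition at $t=0$, algebraic rates suffer only a
logarithmic loss. These are existence results. We do not give an algorithm that
is guaranteed to find the points.

The proof replaces the polynomials in~\eqref{eq:expansion} by exponential
polynomials and selects the exponents with the Borsuk--Ulam theorem. The second
step adapts to a finite time interval an idea of Fisher and
Micchelli~\cite{FM80}, who applied Borsuk's theorem to Blaschke products in order
to compute widths of classes of analytic functions.

Section~\ref{sec:td} sets up the time domain method and expresses the error of
moment matching through one scalar measure. Section~\ref{sec:structure} estimates
this measure and shows that it can be made to annihilate any $r$ given functions.
The main theorems follow in Section~\ref{sec:mm}. Two examples in
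Section~\ref{sec:examples} show their limits, and Section~\ref{sec:conclusion}
lists what remains open.

\section{Time Domain MOR Based on Exponential Polynomials}\label{sec:td}

The substitution $x\mapsto E^{1/2}x$ preserves dissipativity, one-sided
projections and expansion points. From now on we therefore assume that $E=I_n$
and $V^TV$ is the identity, and we write $A_r=V^TAV$.

A list of expansion points $s_1,\dots,s_m$, repetitions allowed, is
\emph{admissible} if it lies in the open right half-plane and is closed under
conjugation. Its rational Krylov subspace is
\[
  \K(s_1,\dots,s_m)=\Big\{\pi(A)\prod_{j=1}^m(A-s_jI_n)^{-1}B\ :\
  \pi\text{ a real polynomial},\ \deg\pi<m\Big\}.
\]
It can only grow when points are added. Projection onto it matches the moments of
the transfer function at the $s_j$, counted with multiplicity (see,
e.g.~\cite{GVV04}).

Let $\II$ be $[0,1]$ or $[0,\infty)$. For a real polynomial $p\neq0$ of degree $m$
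put
\[
  \U_p=\{f:\II\to\R\ :\ p(\partial)f=0\},\qquad \partial=\frac{d}{dt}.
\]
This space has dimension $m$ and is invariant under differentiation and
translation. If $\II=[0,\infty)$, we require the zeros of $p$ and the eigenvalues
of $A$ to lie in the open left half-plane. A subscript $+$ denotes the value of a
function at the right end of $\II$, which is zero on the half-line.

Let $g=[g_1\ \cdots\ g_m]^T$ be an orthonormal basis of $\U_p$ in $L^2(\II)$, and
let $\Pi$ be the orthogonal projection onto $\U_p$, applied componentwise. Then
$\dot g=Dg$ for a real matrix $D$ whose eigenvalues are the zeros of $p$.
Integrating $\partial(gg^T)$ gives
\begin{equation}\label{eq:D}
  D+D^T=g_+g_+^T-g(0)g(0)^T .
\end{equation}
We define
\[
  k(t)=g(0)^Tg(t),\qquad d\mu=d\delta_0-k(t)\,dt,\qquad
  \hat\mu(s)=\int_\II e^{st}\,d\mu(t),
\]
and write $k_p$, $\mu_p$ when $p$ varies. Since $\int fk\,dt=(\Pi f)(0)$, we have
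\begin{equation}\label{eq:mu}
  \int_\II f\,d\mu=(f-\Pi f)(0).
\end{equation}
In particular, $\mu$ annihilates $\U_p$. Equivalently, $\hat\mu$ vanishes at the
zeros of $p$, with multiplicities. For $m=0$ we have $\U_p=\{0\}$ and
$\mu=\delta_0$, and the lemmas of this section hold with $z=0$.

In this section $x$ and $x_r$ solve
\begin{equation}\label{eq:ivp}
  \dot x=Ax+Bu,\quad x(0)=\xi B,\qquad\quad
  \dot x_r=A_rx_r+V^TBu,\quad x_r(0)=V^Tx(0),
\end{equation}
with $\xi\in\R$ and $u\in\U_p$. The impulse response is the case $(\xi,u)=(1,0)$.
The step response is the case $(\xi,u)=(0,1)$ and requires $p(0)=0$.

We look for an expansion $z=Zg$ of the state and impose the initial condition
weakly, as in the discontinuous Galerkin method~\cite{LR74}. As in~\cite{HS18},
the coefficients solve a Sylvester equation.

\begin{lemma}[Expansion points of $\U_p$]\label{lem:sylv}
The eigenvalues $s_1,\dots,s_m$ of $S=D+g(0)g(0)^T$ form an admissible list. There
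is a function $z\in\U_p^n$ with values in $\K(s_1,\dots,s_m)$ such that
\begin{equation}\label{eq:res}
  \dot z-Az-Bu=wk,\qquad w=x(0)-z(0).
\end{equation}
\end{lemma}

\begin{proof}
Let $v^HS=sv^H$ with $v\ne0$. By~\eqref{eq:D},
$2\re s\,\|v\|^2=|v^Hg_+|^2+|v^Hg(0)|^2$. If $v^Hg(0)=0$, then $v^HD=sv^H$ and
$v^Hg(t)=e^{st}v^Hg(0)=0$ for all $t$, contradicting the independence of the
$g_i$. Hence $\re s>0$. Since $S$ is real, the list is admissible.

Write $u=c^Tg$ and $L=-c^T-\xi g(0)^T$. The spectra of $A$ and $S$ are disjoint,
so
\begin{equation}\label{eq:sylv}
  AZ-ZS=BL
\end{equation}
has a unique real solution. For $z=Zg$ we obtain
$\dot z-Az-Bu=(\xi B-Zg(0))\,g(0)^Tg$, which is~\eqref{eq:res}. Moreover,
$A^jZ-ZS^j=\sum_{i<j}A^iBLS^{j-1-i}$. If $\chi$ is the characteristic polynomial
of $S$, the columns of $\chi(A)Z=\chi(A)Z-Z\chi(S)$ therefore lie in
$\spn\{B,\dots,A^{m-1}B\}$. So the columns of $Z$ lie in $\K(s_1,\dots,s_m)$.
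\end{proof}

Next we compare both the full and the reduced state with $z$, in the spirit of
the exactness argument for Krylov methods (see, e.g.~\cite{Gut13}). We need the
following form of von Neumann's inequality, which results from the unitary
dilation of a contraction semigroup and the spectral theorem.

\begin{theorem}[Von Neumann's inequality, e.g.\ {\cite[Section~I.8]{SF70}}]
\label{thm:vN}
If $A+A^T\le0$ and $\nu$ is a finite measure on $[0,\infty)$, then
$\|\int e^{\tau A}\,d\nu(\tau)\|\le
\sup_{\omega\in\R}|\int e^{i\omega\tau}\,d\nu(\tau)|$.
\end{theorem}

\begin{lemma}[Error of the ROM]\label{lem:error}
If the range of $V$ contains $\K(s_1,\dots,s_m)$, then for all $t\in\II$
\[
  \|x(t)-Vx_r(t)\|\le2\kappa\|w\|,\qquad\text{where}\quad
  \kappa=\sup_{t\in\II,\ \omega\in\R}
  \Big|\int_{[0,t]}e^{i\omega\tau}\,d\mu(\tau)\Big| .
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:res}, $e=x-z$ solves $\dot e=Ae-wk$ with $e(0)=w$. Because
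$z=VV^Tz$, the function $e_r=x_r-V^Tz$ solves $\dot e_r=A_re_r-V^Twk$ with
$e_r(0)=V^Tw$. Thus
\[
  x(t)-Vx_r(t)=\int_{[0,t]}e^{(t-\tau)A}w\,d\mu(\tau)
  -V\int_{[0,t]}e^{(t-\tau)A_r}V^Tw\,d\mu(\tau).
\]
Apply Theorem~\ref{thm:vN} to $A$ and to $A_r$.
\end{proof}

The vector $w$ can be bounded without any norm of $A$.

\begin{lemma}[Size of the residual]\label{lem:w}
If $\II=[0,1]$, then $\|w\|\le2\|\int x\,d\mu\|$. If $\II=[0,\infty)$, then
$w=\int x\,d\mu$.
\end{lemma}

\begin{proof}
Split $e=x-z$ into $\eta=x-\Pi x$ and $\theta=\Pi x-z\in\U_p^n$. Then
$w=\eta(0)+\theta(0)$, and $\eta(0)=\int x\,d\mu$ by~\eqref{eq:mu}. The function
$\dot\eta-A\eta=Bu-(\partial-A)\Pi x$ lies in $\U_p^n$ and is therefore orthogonal
to $\eta$. Hence
\[
  \|\eta_+\|^2-\|\eta(0)\|^2=2\int\eta^TA\eta\,dt\le0 .
\]
Now multiply $\dot e-Ae=-wk$ by $\theta^T$ and integrate. As $\dot\theta$ and
$A^T\theta$ are orthogonal to $\eta$, this gives
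\[
  \tfrac12\|\theta_+\|^2-\tfrac12\|\theta(0)\|^2+\theta_+^T\eta_+
  -\theta(0)^T\eta(0)-\int\theta^TA\theta\,dt=-\theta(0)^Tw .
\]
Inserting $w=\eta(0)+\theta(0)$ and using dissipativity, we find
\[
  \|\theta(0)\|^2+\|\theta_++\eta_+\|^2\le\|\eta_+\|^2 .
\]
So $\|\theta(0)\|\le\|\eta_+\|\le\|\eta(0)\|$, and $\theta(0)=0$ on the half-line.
\end{proof}

\section{Structure of the Measure and Choice of the Exponents}
\label{sec:structure}

\subsection{Bounds That Depend Only on the Degree}

We will have no control over the zeros of $p$. On $[0,1]$, the functions in $\U_p$
may grow, decay or oscillate arbitrarily fast. The following estimates hold
regardless.

\begin{lemma}[Weighted norm and total variation]\label{lem:tv}
On both intervals, $\int t\,k(t)^2\,dt\le m$. On $[0,1]$, with
$\tilde k(t)=g_+^Tg(t)$,
\begin{equation}\label{eq:dirichlet}
  \int_0^1\big(t\,k(t)^2+(1-t)\,\tilde k(t)^2\big)\,dt=m,
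\end{equation}
and the total variation of $\mu$ satisfies $\|\mu\|\le2m+1$.
\end{lemma}

\begin{proof}
Let $M=\int t\,gg^T\,dt$. Integration by parts gives $DM+MD^T=g_+g_+^T-I_m$.
Taking traces and using~\eqref{eq:D}, we obtain
\[
  g(0)^TMg(0)+g_+^T(I_m-M)g_+=m .
\]
On $[0,1]$ this is~\eqref{eq:dirichlet}. On the half-line it reads
$\int tk^2\,dt=m$.

For the total variation we use a local form of the argument that bounds the $L^1$
norm of an impulse response by its Hankel singular values~\cite{GCP88}. Let
$h=[h_1\ \cdots\ h_m]^T$ be an orthonormal basis of $\U_p$ in $L^2(0,\frac12)$.
For $0\le t\le\frac12$, expand $k(t+\cdot)\in\U_p$ in this basis and evaluate at
$t$. This gives
\[
  |k(2t)|\le\|h(t)\|\,\Big(\int_t^1k(\tau)^2\,d\tau\Big)^{1/2}.
\]
Since $\int_0^{1/2}\|h\|^2\,dt=m$, the Cauchy--Schwarz inequality and Fubini's
theorem yield
\[
  \int_0^1|k|\,dt=2\int_0^{1/2}|k(2t)|\,dt
  \le2\sqrt m\,\Big(\int_0^1\tau\,k(\tau)^2\,d\tau\Big)^{1/2}\le2m .\qedhere
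\]
\end{proof}

On the half-line, $\hat\mu(s)=1+g(0)^T(sI_m+D)^{-1}g(0)$ is a monic polynomial of
degree $m$ divided by $\det(sI_m+D)$. It vanishes at the zeros $\lambda_j$ of $p$.
Hence it is the Blaschke product
\begin{equation}\label{eq:blaschke}
  \hat\mu(s)=\prod_{j=1}^m\frac{s-\lambda_j}{s+\lambda_j},\qquad
  |\hat\mu(i\omega)|=1\quad(\omega\in\R).
\end{equation}

\begin{lemma}[Amplification factor]\label{lem:kappa}
Let $m\ge1$. Then $\kappa\le6\sqrt m$ if $\II=[0,1]$, and $\kappa\le3+\log m$ if
$\II=[0,\infty)$.
\end{lemma}

\begin{proof}
We first bound $\gamma=|\hat\mu(i\omega)|$ for $\II=[0,1]$. Let
$\eta=e^{i\omega t}-\Pi e^{i\omega t}$, so that $\|\eta\|_{L^2}\le1$ and
$|\eta(0)|=\gamma$. The function $\rho=\dot\eta-i\omega\eta$ lies in the
complexification of $\U_p$, and $\int\rho f\,dt=\eta(1)f(1)-\eta(0)f(0)$ for
$f\in\U_p$. Therefore $\rho=\eta(1)\tilde k-\eta(0)k$.

Integrating $\partial|\eta|^2=2\re(\bar\eta\rho)$ shows that $|\eta(1)|=\gamma$.
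Integrating it with the weight $t$, and using $\int\bar\eta\tilde k\,dt=0$, gives
\[
  \gamma^2-\|\eta\|_{L^2}^2
  =-2\re\int_0^1\bar\eta\,\big((1-t)\,\eta(1)\tilde k+t\,\eta(0)k\big)\,dt
  \le2\gamma\sqrt m .
\]
The last step uses the Cauchy--Schwarz inequality, convexity of the square
and~\eqref{eq:dirichlet}. Thus $\gamma\le\sqrt m+\sqrt{m+1}\le\frac52\sqrt m$.

Now we truncate, on either interval, with a de la Vall\'ee Poussin kernel. The
value $t=0$ contributes $1$ to $\kappa$. For $t,\delta>0$ let $\psi$ be the even
trapezoidal function that equals $1$ on $[0,t]$ and decreases linearly to $0$ at
$(1+\delta)t$. With $\alpha=\delta t/2$ and $\beta=t+\alpha$, its Fourier
transform is $2\sin(\alpha\omega)\sin(\beta\omega)/(\alpha\omega^2)$. The $L^1$
norm of this transform, divided by $2\pi$, is at most
\[
  \frac2\pi\int_0^\infty
  \min\Big\{\beta,\frac1\omega,\frac1{\alpha\omega^2}\Big\}\,d\omega
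  =\frac2\pi\Big(2+\log\Big(1+\frac2\delta\Big)\Big)=:c_\delta .
\]
By Fourier inversion,
$|\int\psi(\tau)e^{i\omega\tau}d\mu(\tau)|\le
c_\delta\sup_{\omega'}|\hat\mu(i\omega')|$. By Lemma~\ref{lem:tv}, the integral of
$|k|$ over $[t,(1+\delta)t]\cap\II$ is at most
$\sqrt{m\log(1+\delta)}\le\sqrt{m\delta}$. Hence
\[
  \kappa\le c_\delta\sup_\omega|\hat\mu(i\omega)|+\sqrt{m\delta}.
\]
On $[0,1]$ take $\delta=1$, for which $c_\delta<2$. On the half-line take
$\delta=1/m$ and use~\eqref{eq:blaschke} and
$\frac2\pi(2+\log3m)\le2+\log m$.
\end{proof}

\subsection{Annihilation of an Arbitrary Time Basis}

The measure $\mu_p$ annihilates exponential polynomials by construction. The key
step is that the exponents can be tuned so that it annihilates $r$ arbitrary
functions as well. Let $\mathbb S^r$ be the set of real polynomials of degree at
most $r$ whose coefficient vector has Euclidean norm one. The Borsuk--Ulam theorem
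states that every odd continuous map $\mathbb S^r\to\R^r$ has a zero.

\begin{lemma}[Choice of the exponents]\label{lem:borsuk}
Let $\II=[0,1]$, $\ell\in\{0,1\}$, and let $f_1,\dots,f_r\in C[0,1]$ be real.
There is a $q\in\mathbb S^r$ such that $p(s)=s^\ell q(s)$ satisfies
$\int f_i\,d\mu_p=0$ for $i=1,\dots,r$.
\end{lemma}

\begin{proof}
The map $q\mapsto\mu_p$ is even, and it can jump where the degree of $q$ drops. We
repair both defects by a normalization. The quotient $F_p=\hat\mu_p/p$ is entire
and real on the real axis, and we set
\[
  \Phi(q)=\frac{\mu_p}{F_p(-1)} .
\]

\textbf{Boundedness.} Let $s<0$ and $\eta=e^{st}-\Pi e^{st}$. Since
$\dot\eta-s\eta\in\U_p$ is orthogonal to $\eta$, we have
\[
  \hat\mu_p(s)^2=\eta(0)^2=\eta(1)^2+2|s|\,\|\eta\|_{L^2}^2
  \ge2|s|\,\|\eta\|_{L^2}^2 .
\]
Fix a nonnegative $\varphi\in C_c^\infty(0,1)$, $\varphi\ne0$. Integration by
parts gives $\int\eta\;p(-\partial)\varphi\,dt=p(s)\int e^{st}\varphi\,dt$.
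Therefore
\[
  |F_p(s)|\;\|p(-\partial)\varphi\|_{L^2}\ge\sqrt{2|s|}\int_0^1e^{st}\varphi\,dt
\]
if $p(s)\ne0$, and by continuity for all $s<0$. The norm on the left is bounded on
$\mathbb S^r$, so $|F_p(-1)|$ is bounded away from zero. Thus $\Phi$ is well
defined. By Lemma~\ref{lem:tv}, the measures $\Phi(q)$ are bounded in total
variation, and their densities on $(0,1]$ are bounded in $L^2(t\,dt)$. Since
$\mu_{-p}=\mu_p$ and $F_{-p}=-F_p$, the map $\Phi$ is odd.

\textbf{Continuity.} Let $q_j\to q$ in $\mathbb S^r$ and $p_j=s^\ell q_j$. We claim
that $\Phi(q_j)\to\Phi(q)$ in the weak$^*$ topology of $C[0,1]^*$. By the bounds
just proved, it suffices to identify the limit along a subsequence for which
$\Phi(q_j)\to\nu$ weak$^*$ and $k_{p_j}/F_{p_j}(-1)\to f$ weakly in $L^2(t\,dt)$.

Testing with continuous functions that vanish near $0$ shows that $d\nu=-f\,dt$ on
$(0,1]$. From $p_j(\partial)k_{p_j}=0$ we obtain $p(\partial)f=0$ in the sense of
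distributions on $(0,1)$. Hence $f\in\U_p$, and $d\nu=c\,d\delta_0-f\,dt$ for some
$c\in\R$.

The transforms $\widehat{\Phi(q_j)}$ are locally uniformly bounded and converge
pointwise to $\hat\nu$, hence locally uniformly. The entire functions
$\widehat{\Phi(q_j)}/p_j$ thus converge uniformly on every circle that avoids the
zeros of $p$, and by the maximum principle also inside it. So $\hat\nu/p$ is
entire and equals $1$ at $s=-1$. The first property says that $\nu$ annihilates
$\U_p$, which forces $f=ck_p$, i.e.\ $\nu=c\mu_p$. The second gives
$c=1/F_p(-1)$. Thus $\nu=\Phi(q)$.

\textbf{Conclusion.} The map $q\mapsto\big(\int f_i\,d\Phi(q)\big)_{i=1}^r$ is odd
and continuous, so it has a zero.
\end{proof}

\section{Moment Matching and its Relation to the Kolmogorov Width}\label{sec:mm}

We return to the impulse response ($\ell=0$) or the step response ($\ell=1$) on
$[0,T]$.

\subsection{Every Time Basis Has Its Expansion Points}

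The preceding lemmas combine to the following statement.

\begin{theorem}[Time bases and moment matching]\label{thm:basis}
Let $T>0$, $r\ge1$, $\ell\in\{0,1\}$ and $N=r+\ell$, and let
$f_1,\dots,f_r\in C[0,T]$ be real. There is an admissible list $s_1,\dots,s_N$,
depending only on these data, such that
\[
  \varepsilon(V)\le72\,N^{3/2}\min_{v_1,\dots,v_r\in\R^n}\ \max_{0\le t\le T}
  \Big\|x(t)-\sum_{i=1}^rv_if_i(t)\Big\|
\]
for every dissipative system~\eqref{eq:LTI} and every $V$ whose range contains
$\K(s_1,\dots,s_N)$.
\end{theorem}

\begin{proof}
Rescaling time multiplies $A$ and the expansion points by $T$, so we may assume
$T=1$. Take $p$ from Lemma~\ref{lem:borsuk}. Its degree is $m\le N$, and $\U_p$
contains the constant input $u=\ell$. Take the $m$ points of
Lemma~\ref{lem:sylv} and append the point $1$ until there are $N$. For any $v_i$,
Lemmas~\ref{lem:w} and~\ref{lem:tv} give
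\begin{equation}\label{eq:wbound}
  \|w\|\le2\Big\|\int\Big(x-\sum_iv_if_i\Big)\,d\mu_p\Big\|
  \le2(2N+1)\max_t\Big\|x(t)-\sum_iv_if_i(t)\Big\| .
\end{equation}
We have $\kappa\le6\sqrt N$ by Lemma~\ref{lem:kappa}, also for $m=0$, where
$\kappa=1$. Lemma~\ref{lem:error} now yields the factor
$24\sqrt N\,(2N+1)\le72N^{3/2}$.
\end{proof}

\begin{theorem}[Near-optimality of moment matching]\label{thm:width}
For every dissipative system~\eqref{eq:LTI}, every $T>0$ and every $r\ge1$, there
is an admissible list of $N=r+\ell$ points such that a basis $V$ of
$\K(s_1,\dots,s_N)$ satisfies
\[
  d_N\le\varepsilon(V)\le72\,N^{3/2}\,d_r .
\]
The upper bound remains valid if further columns are added to $V$.
\end{theorem}

\begin{proof}
Let $v_1,\dots,v_r$ be an orthonormal basis of a subspace attaining $d_r$, padded
with zeros if necessary. Apply Theorem~\ref{thm:basis} to $f_i(t)=v_i^Tx(t)$. The
lower bound holds because $\dim\K(s_1,\dots,s_N)\le N$.
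\end{proof}

\begin{remark}[Other inputs and initial states]
For the zero initial state and a general input $u$, the state error is a
convolution. It is at most $\varepsilon(V)\|u\|_{L^1(0,T)}$ if $\ell=0$, and at
most $\varepsilon(V)(|u(0)|+\operatorname{Var}u)$ if $\ell=1$. The second bound
covers all piecewise constant controls with a single ROM. Since $V$ may be
enlarged, several inputs are handled by adding the subspaces belonging to the
columns of $B$. A nonzero initial state counts as one more impulse response.
\end{remark}

\subsection{Convergence Rates}

By Theorem~\ref{thm:width}, a decay $d_r=O(e^{-\alpha r^\beta})$ with
$\alpha,\beta>0$ passes to moment matching with any smaller $\alpha$. For
transport and wave problems the widths often decay only algebraically (see,
e.g.~\cite{HPU26}), and the factor $N^{3/2}$ matters. In that regime we use the
half-line version of Section~\ref{sec:td}.

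\begin{theorem}[Algebraic rates]\label{thm:rates}
Let~\eqref{eq:LTI} be dissipative. Suppose that, for some $a,c>0$ and
$0<\vartheta\le1$,
\[
  d_r\le c\,(r+1)^{-a}\quad(r\ge0),\qquad
  \|x(t)-x(0)\|\le c\,(t/T)^\vartheta\quad(0\le t\le T).
\]
Then for every $N\ge2$ there is an admissible list of $N$ points whose rational
Krylov subspace satisfies
\[
  \varepsilon(V)\le K\,c\,N^{-a}(\log N)^{3/2},
\]
where $K$ depends only on $a$ and $\vartheta$.
\end{theorem}

For the step response, the second hypothesis holds with $\vartheta=1$ whenever
$c\ge T\|E^{-1}B\|$.

\begin{proof}
By scaling, let $T=c=1$. Continue $x$ to all $t\ge0$ and put
$\Delta(t)=x(t)-x(0)$. For both responses,
\begin{equation}\label{eq:cocycle}
  \Delta(j+\tau)=\Delta(j)+e^{jA}\Delta(\tau),
\end{equation}
so $\|\Delta\|\le j+1$ on $[j,j+1]$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the
eigenvalues, continued by zeros, of
\[
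  P=\int_0^\infty e^{-2t}\,\Delta(t)\Delta(t)^T\,\frac{dt}{t}.
\]

\textbf{Decay of the eigenvalues.} Let $\rho=\frac N6(1-e^{-1/(2a)})$,
$\rho_j=\rho e^{-j/(2a)}$ and $\delta=\rho^{-a}$. For each $j\ge0$ with
$\rho_j\ge1$, let $\X_j$ attain $d_{\lfloor\rho_j\rfloor}$. Let $\X$ be the sum,
over these $j$, of the spaces $e^{jA}\X_j+\spn\{e^{jA}x(0),\Delta(j)\}$. Then
$\dim\X\le3\sum_{j\ge0}\rho_j=N/2$. For every $j\ge0$ we have
\[
  \dist(\Delta(t),\X)\le(j+1)\,\rho_j^{-a}=(j+1)\,\delta\,e^{j/2},
  \qquad j\le t\le j+1 .
\]
This follows from~\eqref{eq:cocycle} if $\rho_j\ge1$, and from
$\|\Delta(t)\|\le j+1$ otherwise. On $[0,1]$ the distance is also at most
$t^\vartheta$. By Ky Fan's minimum principle,
\begin{align*}
  \frac N2\,\sigma_N\le\sum_{i>\dim\X}\sigma_i
  &\le\int_0^\infty e^{-2t}\dist(\Delta(t),\X)^2\,\frac{dt}t\\
  &\le\delta^2\Big(\frac{1+\log^+(1/\delta)}{\vartheta}
     +\sum_{j\ge1}(j+1)^2e^{-j}\Big).
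\end{align*}
Hence $N\sigma_N\le K_1N^{-2a}\log N$, with $K_1$ depending only on $a$ and
$\vartheta$.

\textbf{Choice of the exponents.} The function $\tilde x=e^{-t}x$
solves~\eqref{eq:ivp} with the matrix $A-I_n$ and the input $\ell e^{-t}$. We can
write $\tilde x(t)=Re^{t\mathcal A}b$ with
\[
  R=\begin{bmatrix}I_n&0\end{bmatrix},\qquad
  \mathcal A=\begin{bmatrix}A-I_n&B\\0&-1\end{bmatrix},\qquad
  b=\begin{bmatrix}x(0)\\ \ell\end{bmatrix}.
\]
The spectrum of $\mathcal A$ lies in the open left half-plane.

For $q\in\mathbb S^{N-1}$, let $q^\circ$ be the unique real polynomial without
zeros in the open left half-plane such that $|q^\circ|=|q|$ on the imaginary axis
and $q^\circ(-1)>0$. It depends continuously on $q$. Indeed, the coefficients stay
bounded along a convergent sequence of $q$'s, and by Hurwitz's theorem every limit
point has the three defining properties. Put
\[
  \beta_q(s)=\frac{s+1}{s-1}\cdot\frac{q(s)}{q^\circ(s)},\qquad
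  p(s)=(s+1)\prod_{q(\lambda)=0,\ \re\lambda<0}(s-\lambda),
\]
where zeros are counted with multiplicity. By~\eqref{eq:blaschke},
$\beta_q=\pm\hat\mu_p$ for the half-line measure $\mu_p$. Lemma~\ref{lem:w},
applied to $\tilde x$, gives $w=\int\tilde x\,d\mu_p=\pm R\beta_q(\mathcal A)b$.
The map $q\mapsto R\beta_q(\mathcal A)b$ is odd and continuous. By the
Borsuk--Ulam theorem we can choose $q$ such that $w$ is orthogonal to the leading
$\min\{N-1,n\}$ eigenvectors of $P$.

\textbf{Error estimate.} Since $e^{-t}\in\U_p$ and $\Delta(0)=0$, we have
$w=-\int e^{-t}\Delta\,k\,dt$. As $\deg p\le N$, Lemma~\ref{lem:tv} gives
\[
  \|w\|^2=-\int_0^\infty e^{-t}\,w^T\Delta\,k\,dt
  \le\sqrt N\,(w^TPw)^{1/2}\le\sqrt{N\sigma_N}\,\|w\| .
\]
The points $s_j$ of Lemma~\ref{lem:sylv} for $A-I_n$ give the same subspace as the
points $1+s_j$ for $A$. We fill this list up to length $N$ as before. The reduced
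state of the shifted system is $e^{-t}x_r$. Lemmas~\ref{lem:error}
and~\ref{lem:kappa} therefore yield
$\varepsilon(V)\le2e\,(3+\log N)\sqrt{N\sigma_N}$.
\end{proof}

\subsection{Fixed and Adapted Expansion Points in Practice}

For polynomial bases no existence argument is needed. Take $p(s)=s^N$ and the
shifted Legendre polynomials $g_i(t)=\sqrt{2i+1}\,P_i(2t-1)$, $0\le i<N$. Then $D$
is strictly lower triangular, and~\eqref{eq:D} gives
\begin{equation}\label{eq:legendre}
  S_{ij}=\sqrt{(2i+1)(2j+1)}\cdot
  \begin{cases}1,&j\le i,\\(-1)^{i+j},&j>i.\end{cases}
\end{equation}
The measure $\mu_p$ annihilates all polynomials of degree less than $N$, so the
proof of Theorem~\ref{thm:basis} gives the following bound.

\begin{corollary}[Legendre expansion points]
Let the $N\ge1$ expansion points be the eigenvalues of $S/T$, with $S$
from~\eqref{eq:legendre}. For every dissipative system and for both responses,
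$\varepsilon(V)$ is at most $72N^{3/2}$ times the error of the best uniform
approximation of $x$ on $[0,T]$ by vector polynomials of degree less than $N$.
\end{corollary}

This is an a priori bound for a polynomial time domain method. The method differs
from those of~\cite{JC12,HS18}, in particular in its treatment of the initial
condition, and we do not claim the bound for them.

\begin{remark}[A computable objective]\label{rem:objective}
Let $T=1$. For a trial polynomial $p=s^\ell q$ with $q\in\mathbb S^r$, the vector
$w$ is obtained from~\eqref{eq:sylv} with at most $N$ shifted linear solves. No
simulation of the full system is required, and $12\sqrt N\,\|w\|$ bounds
$\varepsilon(V)$. By~\eqref{eq:wbound}, the infimum of this bound over $q$ is at
most $72N^{3/2}d_r$. The search for near-optimal points is thus a minimization in
$r$ real variables that does not involve the optimal subspace.
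\end{remark}

\section{Examples}\label{sec:examples}

Both examples concern the impulse response.

\subsection{The Optimal Subspace Can Give a Poor Model}\label{subsec:ex1}

Let $T=1$, $A=\operatorname{diag}(0,-\delta^{-3})$ and $B=[1\ \ \delta]^T$, and let
$\delta\to0$. The trajectory is the segment from $(1,\delta)$ to
$(1,\delta e^{-1/\delta^3})$. Hence $d_1\sim\delta/2$, and the optimal line has
slope $\sim\delta/2$. Projection onto it gives $A_r\sim-1/(4\delta)$. The reduced
state at $t=1$ tends to zero, while $\|x(1)\|\to1$. In contrast, the expansion
point $s_1=1$ gives a line of slope $\sim\delta^4$, with $A_r\sim-\delta^5$ and
$\varepsilon(V)=O(\delta)$. So Theorem~\ref{thm:width} cannot be obtained from a
quasi-optimality property of Galerkin projection on general subspaces.

\subsection{The Factor Must Grow With the Order}

The next example applies to all LTI models, whether or not they are stable or
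obtained by projection.

\begin{theorem}[Lower bound]\label{thm:lower}
For every $r\ge1$ there are a dissipative system of order $r+1$ and a horizon $T$
such that $d_r>0$ and
\[
  \max_{0\le t\le T}\|e^{tA}B-\hat Ve^{t\hat A}\hat B\|\ge\frac{\sqrt r}{12}\,d_r
\]
for all $\hat V\in\R^{(r+1)\times r}$, $\hat A\in\R^{r\times r}$ and
$\hat B\in\R^r$.
\end{theorem}

\begin{proof}
Write $b_r=\binom{2r}r$. We use three classical minima over monic polynomials
$\pi$ of degree $r$, attained by shifted Chebyshev, Legendre and Jacobi
polynomials:
\begin{gather*}
  \min\max_{[0,1]}|\pi|=2\cdot4^{-r},\qquad
  \min\int_0^1\pi^2\,dy=\frac1{(2r+1)\,b_r^2},\\
  \min\int_0^1y(1-y)\,\pi^2\,dy=\frac{r+2}{(r+1)(2r+3)\,b_{r+1}^2}.
\end{gather*}
Let $\lambda_j=\frac12-j$ and $v_j(\tau)=e^{\lambda_j\tau}$. The state space is
$\mathcal H=\spn\{v_1,\dots,v_{r+1}\}\subset L^2(0,\infty)$, identified
isometrically with $\R^{r+1}$, and $A=d/d\tau$. Since
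$2\langle Av,v\rangle=-v(0)^2$, the system is dissipative. For $T\to\infty$ we
take $B=T\sum_{j\le r}v_j+v_{r+1}$, so that
\[
  x(t)=T\sum_{j\le r}e^{\lambda_jt}v_j+e^{\lambda_{r+1}t}v_{r+1}.
\]
The trajectory spans $\mathcal H$, hence $d_r>0$.

\textbf{The width.} Split $v_{r+1}=v'+v''$, with $v'$ in $\spn\{v_1,\dots,v_r\}$
and $v''$ orthogonal to this space. The substitution $y=e^{-\tau}$ shows that
$\|v''\|=1/(\sqrt{2r+1}\,b_r)$. Let $\pi_*(y)=y^r-\sum_{j\le r}c_jy^{j-1}$ be the
monic Chebyshev polynomial of $[0,1]$, and let
$\X_T=\spn\{Tv_j+c_jv'':j\le r\}$. Then
\[
  x(t)-\sum_{j\le r}e^{\lambda_jt}(Tv_j+c_jv'')
  =e^{\lambda_{r+1}t}v'+e^{-t/2}\pi_*(e^{-t})\,v'',
\]
and $\dist(v',\X_T)=O(1/T)$. Therefore
$\limsup_{T\to\infty}d_r\le\bar d:=2\cdot4^{-r}\|v''\|$.

\textbf{The limit of the errors.} Suppose the claim fails for every $T$. Let $e_T$
be the error of a violating model, set to zero for $t>T$, and let
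$q_T\in\mathbb S^r$ be a multiple of the characteristic polynomial of its matrix
$\hat A$. Along a sequence $T\to\infty$ we have $q_T\to q\in\mathbb S^r$ and
$e_T\to e_\infty$ weak$^*$ in $L^\infty(0,\infty;\mathcal H)$, with
$\|e_\infty\|_{L^\infty}\le\gamma:=\sqrt r\,\bar d/12$. On $(0,T)$,
\[
  q_T(\partial)e_T=\sum_{j\le r}Tq_T(\lambda_j)\,e^{\lambda_jt}v_j
  +q_T(\lambda_{r+1})\,e^{\lambda_{r+1}t}v_{r+1}.
\]
The left side converges as a distribution, so $Tq_T(\lambda_j)$ converges for
$j\le r$. Thus $q$ has exactly the simple zeros $\lambda_1,\dots,\lambda_r$.
Solving the limit equation gives
\[
  e_\infty(t)=e^{\lambda_{r+1}t}v_{r+1}
  +\sum_{j\le r}e^{\lambda_jt}(\alpha_jt\,v_j+a_j),
  \qquad\alpha_j\in\R,\ a_j\in\mathcal H .
\]

\textbf{The contradiction.} The function $\tilde e=e^{-t/2}e_\infty$ has $L^2$
norm at most $\gamma$. Let $\mu$ be the half-line measure of
$p(s)=\prod_{j\le r}(s+j)$, and let $G(t)=\int\tilde e(t+t')\,d\mu(t')$ for
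$t\ge0$. By~\eqref{eq:blaschke} and Plancherel's theorem, $\|G\|_{L^2}\le\gamma$.
Moreover,
\[
  G(t)=\hat\mu(-r-1)\,e^{-(r+1)t}v_{r+1}
  +\sum_{j\le r}\alpha_j\hat\mu'(-j)\,e^{-jt}v_j,
  \qquad|\hat\mu(-r-1)|=\frac2{b_{r+1}} .
\]
So $G(t)(\tau)=\hat\mu(-r-1)\,e^{\tau/2}\,y\,\pi(y)$, where $y=e^{-t-\tau}$ and
$\pi$ is monic of degree $r$. Using $e^{\tau/2}\ge1$ and $\log(1/y)\ge1-y$, we
obtain
\[
  \gamma^2\ge\frac4{b_{r+1}^2}\int_0^1y\log(1/y)\,\pi(y)^2\,dy
  \ge\frac4{(2r+3)\,b_{r+1}^4}.
\]
With $b_{r+1}\le4b_r$ and $b_r\le4^r/\sqrt{3r}$, this gives
\[
  \frac{\sqrt r}{12}=\frac\gamma{\bar d}
  \ge\sqrt{\frac{2r+1}{2r+3}}\;\frac{4^r\,b_r}{b_{r+1}^2}
  \ge\sqrt{\frac35}\;\frac{\sqrt{3r}}{16}=\frac{3\sqrt r}{16\sqrt5},
\]
which is false, because $16\sqrt5<36$.
\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}

We extended the link between time domain MOR and moment matching from particular
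polynomial families to arbitrary continuous time bases, replacing equality of
subspaces by a comparison of errors. For a dissipative single-input system on a
finite interval, a small Kolmogorov width of the state response is therefore also
sufficient for an accurate dissipative ROM, and one-sided moment matching provides
such a model.

Three questions remain open. First, the best exponent in~\eqref{eq:main} for the
impulse response lies between $1/2$ and $3/2$, and we have not determined it.
Second, we do not know whether the objective of Remark~\ref{rem:objective} can be
minimized efficiently, or whether the points found by the iterative rational
Krylov algorithm obey a similar bound. Third, our benchmark is the approximation
of the whole state. A particular output may admit a much smaller two-sided model,
and our results do not describe that case.

\end{document}
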